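# NATURAL POLICY GRADIENT WITH TERMINAL STATES: A SHORT PROOF OF THE CONVERGENCE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an undiscounted Markov decision process (MDP) whose stationary policies all terminate, natural policy gradient (NPG) converges at rate $1/K$ for every constant step size. Existing proofs of this rate establish a regret inequality with a remainder, and then control the remainder by a separate estimate of how much each update improves the policy. This note replaces both steps by one line. Because the action values increase, Jensen's inequality shows that a rescaled sum of the softmax weights decreases. The logits are therefore bounded above, and the rate follows. The proof is self-contained and gives Theorem 5 of Anonymous (2026) with the same hypotheses and constants.

## 1 INTRODUCTION

In tasks such as text generation, the agent decides when an episode ends and its rewards are not discounted. Anonymous (2026) models these tasks as finite MDPs with terminal states. That paper culminates in its Theorem 5, which we take as its main theorem: after $K$ updates with step size $h$, the optimality gap of NPG is at most

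$$\frac{T_{\max}\log|\mathcal A|}{hK}+\frac{2R_{\max}T_{\max}^2}{K}.$$

Here $\mathcal A$ is the action set, $R_{\max}$ bounds the rewards, and $T_{\max}$ bounds the expected episode length.

The $1/K$ rate originates with Agarwal et al. (2021, Theorem 16), whose discounted analysis Anonymous (2026) adapts. Xiao (2022) extended it to policy mirror descent through a three-point lemma, and Liu et al. (2024, Theorem 2.9) abstracted the common scheme. Versions are known for undiscounted total reward (Lee & Ryu, 2025) and for finite horizons (Jonckheere et al., 2025; Barua & Khodadadian, 2026). The closest proof to ours is that of Jonckheere et al. (2025, Appendix A), who isolate a regret bound for exponential weights and then control its remainder. Nanda & Chen (2026) argue with Bellman operators instead, but their rate for NPG requires growing step sizes.

To our knowledge, every earlier proof of the constant-step bound passes through such a remainder. This note avoids it:

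- We give a statewise potential that is nonincreasing as soon as the action values are nondecreasing. No estimate of the size of the improvement is needed as an input.
- We deduce the full theorem in three short steps, without a Kullback–Leibler (KL) divergence, a three-point lemma, or a lower bound on an occupancy measure.

The contribution is the proof alone, and its tools are classical. Bounding one weight by the total weight goes back to Littlestone & Warmuth (1994) and Freund & Schapire (1997). Shifting the payoffs by one round is in the spirit of the be-the-leader argument (Kalai & Vempala, 2005). Treating each state as an experts problem is due to Even-Dar et al. (2009).

## 2 Preliminaries

**Notation.** We write $\Delta_{\mathcal X}$ for the distributions on a finite set $\mathcal X$. Functions on finite sets are treated as vectors, and inequalities between them hold entrywise.

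**Markov decision processes with terminal states.** Let $\mathcal X$ be the finite set of non-terminal states and $\mathcal A$ the finite set of actions. Action $a$ in state $s$ earns $r(s,a)$, where $|r(s,a)|\le R_{\max}$. The process then moves to $s'\in\mathcal X$ with probability $\alpha(s'\mid s,a)$ and terminates with the remaining probability. Let $T$ be the number of actions taken before termination.

**Assumption 1.** *Under every stationary policy and from every initial distribution, $T<\infty$ almost surely.*

This assumption supplies the constant in the theorem.

**Lemma 1.** *Under Assumption 1, there is $T_{\max}<\infty$ such that $\mathbb E_{\pi,\mu}[T]\le T_{\max}$ for all stationary policies $\pi$ and all $\mu\in\Delta_{\mathcal X}$.*

The standard proof is in Appendix A. From now on, $T_{\max}$ is any constant with this property.

**Value functions.** For a stationary policy $\pi$, set

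$$V^\pi(s):=\mathbb E_{\pi,s}\Big[\sum_{t<T}r(s_t,a_t)\Big],\qquad Q^\pi(s,a):=r(s,a)+\sum_{s'\in\mathcal X}\alpha(s'\mid s,a)V^\pi(s'). \tag{1}$$

Write $A^\pi(s,a):=Q^\pi(s,a)-V^\pi(s)$ and $V^\pi(\mu):=\sum_s\mu(s)V^\pi(s)$. Conditioning on the first action gives $V^\pi(s)=\sum_a\pi(a\mid s)Q^\pi(s,a)$. Lemma 1 gives $|V^\pi(s)|\le R_{\max}T_{\max}$.

## 3 Occupancy measure and performance difference

Let $\eta_{\pi,\mu}(s)$ be the expected number of visits to $s$ under $\pi$, starting from $\mu$, and let $\eta_{\pi,\mu}(s,a):=\eta_{\pi,\mu}(s)\pi(a\mid s)$. This measure is nonnegative and has total mass $\mathbb E_{\pi,\mu}[T]\le T_{\max}$. The only other fact we need about it is the identity of Kakade & Langford (2002), in its undiscounted form.

**Lemma 2 (Performance difference).** *Under Assumption 1, for all stationary policies $\pi,\pi'$ and all $\mu\in\Delta_{\mathcal X}$,*

$$V^{\pi'}(\mu)-V^\pi(\mu)=\sum_{s}\eta_{\pi',\mu}(s)\sum_a\pi'(a\mid s)A^\pi(s,a)=\langle\eta_{\pi',\mu},A^\pi\rangle .$$

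Appendix B gives the proof.

## 4 Natural policy gradient for MDPs with terminal states

Fix $h>0$ and let $\pi_0$ be uniform. Abbreviate $V^{\pi_k},Q^{\pi_k},A^{\pi_k}$ to $V_k,Q_k,A_k$. The NPG update with exact advantages (Anonymous, 2026, Eq. 14) is

$$\pi_{k+1}(a\mid s)=\frac{\pi_k(a\mid s)\,e^{hA_k(s,a)}}{\Lambda_k(s)},\qquad \Lambda_k(s):=\sum_b\pi_k(b\mid s)\,e^{hA_k(s,b)}. \tag{2}$$

If Eq. 2 is imposed only at states reachable from the initial distribution, replace $\mathcal X$ by that set. No policy can leave it except by terminating.

Unrolling the update gives

$$\pi_k(a\mid s)=\frac{e^{\theta_k(s,a)}}{\sum_b e^{\theta_k(s,b)}},\qquad\text{where}\quad \theta_k:=h\sum_{j<k}A_j .$$

We call $\theta_k$ the logits. The first step is the known fact that values never decrease (Agarwal et al., 2021; Khodadadian et al., 2021, Lemma A.1).

**Lemma 3 (Monotonicity).** *Under Assumption 1, $V_{k+1}\ge V_k$ and $Q_{k+1}\ge Q_k$ for all $k\ge0$.*

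Appendix C.1 proves this from the inequality $xe^{hx}\ge x$.

The second step is the heart of the proof. At each state, and for each $k\ge1$,

$$\boxed{\ \sum_a e^{\theta_k-hV_k}\ \le\ \sum_a e^{\theta_k-hQ_k}\ \le\ \sum_a e^{\theta_k-hQ_{k-1}}\ =\ \sum_a e^{\theta_{k-1}-hV_{k-1}}.\ } \tag{3}$$

The three links are Jensen's inequality, Lemma 3, and the definition of $\theta_k$. So no term of the leftmost sum can exceed the initial total, which is the next statement.

**Lemma 4 (The logits are bounded above).** *Under Assumption 1, for all $K\ge0$ and all $(s,a)$,*

$$\theta_K(s,a)\le\log|\mathcal A|+h\big(V_K(s)-V_0(s)\big).$$

Appendix C.2 checks each link.

By Lemma 2, the sum of the first $K$ optimality gaps is $\theta_K/h$ integrated against the optimal occupancy measure. A bound on the logits is therefore a convergence rate.

**Theorem 1 (Theorem 5 of Anonymous, 2026).** *Under Assumption 1, let $\pi_k$ be generated by Eq. 2 from the uniform policy, with any fixed $h>0$. For every $\mu_0\in\Delta_{\mathcal X}$, every optimal stationary policy $\pi^\star$, and every integer $K\ge1$,*

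$$V^{\pi^\star}(\mu_0)-V^{\pi_K}(\mu_0)\le\frac{T_{\max}\log|\mathcal A|}{hK}+\frac{2R_{\max}T_{\max}^2}{K}.$$

Appendix C.3 completes the proof.

## 5 Comparison with earlier proofs

The appendices of Anonymous (2026) were not available to us, so we compare with the argument it says it adapts. In the present notation, Agarwal et al. (2021) proceed as follows.

1. They prove $\log\Lambda_k\ge0$ by Jensen's inequality.
2. They substitute $hA_k=\log(\Lambda_k\pi_{k+1}/\pi_k)$ in Lemma 2, discard $\mathrm{KL}(\pi_{k+1}\|\pi_k)\ge0$, and use $\eta_{\pi_{k+1},\mu}\ge\mu$. This gives the improvement bound $h(V_{k+1}(\mu)-V_k(\mu))\ge\mathbb E_\mu\log\Lambda_k$.
3. They use Lemma 2 again to write each optimality gap as a difference of KL divergences from $\pi^\star$, plus a remainder involving $\log\Lambda_k$.
4. They bound the remainder by applying step 2 to the process restarted from the normalized occupancy measure of $\pi^\star$.
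5. They telescope both the divergences and the values, bound the endpoints, and pass to the last iterate by monotonicity.

The mirror-descent proofs (Xiao, 2022; Liu et al., 2024; Lee & Ryu, 2025) obtain step 3 from the three-point lemma, with remainder $\sum_a\pi_{k+1}A_k$. Jonckheere et al. (2025) obtain it from a separate lemma on exponential weights. In each case, a further argument about the MDP is needed to bound the remainder.

The present proof keeps monotonicity and the two uses of Lemma 2. Everything between them becomes Eq. 3, which involves one state and one monotone quantity, and mentions neither the transition kernel nor $\pi^\star$.

The two approaches are related. The ratio of the leftmost to the rightmost sum in Eq. 3 is $\Lambda_{k-1}e^{-h(V_k-V_{k-1})}$, so the outer inequality is equivalent to the improvement bound of step 2. The saving comes from two observations. That bound follows from monotonicity alone, and in the form of Eq. 3 it already bounds the regret.

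## A Proof of Lemma 1

Let $P_\pi(s,s'):=\sum_a\pi(a\mid s)\alpha(s'\mid s,a)$ for $s,s'\in\mathcal X$. Row $s$ of the nonnegative matrix $P_\pi^t$ sums to $\mathbb P_{\pi,s}(T>t)$, which tends to $0$. Hence $P_\pi$ has spectral radius below $1$, and the vector of expected state visits is

$$\eta_{\pi,\mu}^\top=\sum_{t\ge0}\mu^\top P_\pi^t=\mu^\top(I-P_\pi)^{-1}. \tag{4}$$

Its total mass $\mathbb E_{\pi,\mu}[T]$ is therefore continuous on the compact set of pairs $(\pi,\mu)$, and so is bounded. ∎

## B Proof of Lemma 2

Let $r_{\pi'}(s):=\sum_a\pi'(a\mid s)r(s,a)$. By Eq. 1, the vector with entries $\sum_a\pi'(a\mid s)A^\pi(s,a)$ equals $r_{\pi'}-(I-P_{\pi'})V^\pi$. Multiply it on the left by $\eta_{\pi',\mu}^\top$. The first term becomes $V^{\pi'}(\mu)$, and by Eq. 4 the second becomes $V^\pi(\mu)$. ∎

## C Proofs for natural policy gradient

In C.1 and C.2, the displays hold at an arbitrary fixed state $s$, and the arguments $s$ and $a$ are suppressed.

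### C.1 Proof of Lemma 3

For real $x$, the numbers $x$ and $e^{hx}-1$ have the same sign, so $xe^{hx}\ge x$. Thus

$$\Lambda_k\sum_a\pi_{k+1}A_k=\sum_a\pi_kA_ke^{hA_k}\ge\sum_a\pi_kA_k=0 .$$

Since $\Lambda_k>0$, Lemma 2 with $\pi'=\pi_{k+1}$, $\pi=\pi_k$ and $\mu$ any point mass gives $V_{k+1}\ge V_k$. Eq. 1 then gives $Q_{k+1}\ge Q_k$. ∎

The display is an instance of Chebyshev's covariance inequality; compare Liu et al. (2024, Lemma 2.6).

### C.2 Proof of Lemma 4

Since $V_k=\sum_a\pi_kQ_k$, Jensen's inequality gives $e^{-hV_k}\le\sum_a\pi_ke^{-hQ_k}$. Multiplying by $\sum_a e^{\theta_k}$ gives the first link of Eq. 3. The second link is $Q_k\ge Q_{k-1}$, and the third is $\theta_k=\theta_{k-1}+hQ_{k-1}-hV_{k-1}$.

Iterating Eq. 3 down to $\theta_0=0$ shows that, for each action,

$$e^{\theta_K-hV_K}\le\sum_a e^{\theta_K-hV_K}\le|\mathcal A|\,e^{-hV_0}.$$

Take logarithms. ∎

### C.3 Proof of Theorem 1

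Apply Lemmas 3, 2 and 4, in that order:

$$K\big(V^{\pi^\star}(\mu_0)-V_K(\mu_0)\big)\le\sum_{k<K}\big(V^{\pi^\star}(\mu_0)-V_k(\mu_0)\big)=\frac{\langle\eta_{\pi^\star,\mu_0},\theta_K\rangle}{h}\le T_{\max}\Big(\frac{\log|\mathcal A|}{h}+2R_{\max}T_{\max}\Big).$$

The last step also uses $V_K-V_0\le2R_{\max}T_{\max}$ and the fact that $\eta_{\pi^\star,\mu_0}$ is nonnegative with mass at most $T_{\max}$. Divide by $K$. ∎
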